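# Necessary and Sufficient Conditions for Pointwise Inference on Doubly Robust Functionals with Convex Nuisance Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal parameters depend on two nuisance functions that solve adjoint conditional moment equations. Debiased kernel estimators yield confidence intervals that are asymptotically valid at each fixed law, under realizability, closeness and source conditions. We ask what is required for *any* interval to be valid in this pointwise sense and to have length tending to zero.

Our first contribution applies to every real parameter on a dominated model. At levels above one half, such intervals exist exactly when the parameter is piecewise continuous in the topology of Le Cam and Schwartz.

Our second and main contribution gives explicit conditions for a class of doubly robust functionals that includes the counterfactual mean, with or without proxies. We assume bounded outcomes and densities, countably many pairs of closed, convex, bounded nuisance classes, and a nondegeneracy condition. With an unrestricted design, inference is possible if and only if, for each pair, the covariate space splits into a region where the first class is compact and a region where the second is. Closeness, source conditions and uniqueness are not needed. Without a split, the coverage of every shrinking interval has limit inferior zero at some fixed law, even when the equations are well posed. With a smooth design, the exact condition is weak continuity of the product of the nuisance functions.

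For bounded universal kernels, we also construct an adversarial interval that selects the split, the kernels and the norm bound from a countable list.

## 1 Introduction

In proximal causal inference and related problems, the target parameter can be computed from the solution of either of two conditional moment equations (Miao et al., 2018; Ghassami et al., 2022; Cui et al., 2024). The usual approach estimates both solutions and reports a Wald interval around a debiased estimator.

Olivas-Martinez and Rotnitzky (2025) justify this approach for kernel regularized adversarial stabilized (KRAS) estimators. They use three kinds of assumptions:

- *Realizability* places a solution in a reproducing kernel Hilbert space (RKHS), up to multiplication by the indicator of a set of covariate values.
- *Closeness* requires the conditional mean operator to map a ball of that space into a ball of a second RKHS.
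- A *source condition* relates the solution to the spectrum of the operator.

They compare these assumptions with those behind other kernel estimators and ask whether closeness can be relaxed. Such comparisons concern sufficient conditions for particular methods. They leave open which assumptions every method needs.

The known obstructions for this class of parameters do not settle the matter. Smucler et al. (2025) and Graham and Rotnitzky (2026) rule out informative intervals with uniform or locally uniform coverage. The guarantees for debiased estimators are only pointwise, and so escape these results. Lower bounds on convergence rates do not settle it either, because a valid interval may shrink at a speed that depends on the law.

This paper determines when pointwise inference is possible. We first give a criterion for arbitrary dominated models. We then show that, for convex nuisance classes, an unrestricted design and nondegenerate laws, the criterion is a form of realizability. The class for the first solution must be compact on some set of covariate values, and the class for the second on its complement. This condition is necessary even for well-posed equations, and it is sufficient however ill-posed they are.

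Section 2 defines the parameter, and Section 3 gives the general criterion. Section 4 contains the exact conditions on the nuisance classes. Section 5 constructs a kernel interval. Section 6 compares our results with earlier work, and Section 7 lists their limitations. All proofs are in the appendices.

## 2 Target Parameter

Let $O_1,\dots,O_n$ be independent copies of a Euclidean random vector $O$ with law $P$. Let $W=(W',X)$ and $Z=(Z',X)$ be subvectors of $O$. Any of $W'$, $Z'$ and $X$ may be absent. Given known functions $r,s,\tilde s$ with values in $[-1,1]$, consider the equations

$$\mathbb E_P\{s(O)-r(O)h(W)\mid Z\}=0, \tag{1}$$

$$\mathbb E_P\{\tilde s(O)-r(O)g(Z)\mid W\}=0. \tag{2}$$

When they have square-integrable solutions $h_P$ and $g_P$, the parameter is

$$\theta(P)=\mathbb E_P(\tilde s\,h_P)=\mathbb E_P(s\,g_P)=\mathbb E_P(r\,h_Pg_P). \tag{3}$$

These identities show that $\theta(P)$ does not depend on the choice of solutions. We write $V=(r,s,\tilde s)^\top$. Section 5 treats more general linear functionals.

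For a measurable set $\mathcal X_0$ of covariate values, let $I_0=1\{X\in\mathcal X_0\}$ and $I_1=1-I_0$. When $X$ is absent, $I_0$ is the constant zero or one. Suppose that $h$ solves (1) on $\{I_0=1\}$ and $g$ solves (2) on $\{I_1=1\}$. Then

$$\theta(P)=\mathbb E_P(I_0\tilde s\,h)+\mathbb E_P(I_1s\,g). \tag{4}$$

Indeed, $I_0$ is a function of $W$ and also of $Z$, so

$$\mathbb E_P(I_0\tilde sh)=\mathbb E_P(I_0rhg_P)=\mathbb E_P(I_0sg_P)=\mathbb E_P(I_0rh_Pg_P).$$

The second term of (4) is handled in the same way.

### 2.1 Examples

**Example 1 (Proximal counterfactual mean).** Let $A$ be a binary treatment, $Y\in[0,1]$ an outcome, and $W',Z'$ proxies of an unmeasured confounder. Take $V=(A,AY,1)^\top$. Then $h_P$ and $g_P$ are the outcome and treatment bridge functions of the treated arm. Under the proximal identification assumptions, $\theta(P)=\mathbb E\{Y(1)\}$.

**Example 2 (No unmeasured confounding).** Omit the proxies in Example 1. Then $h_P$ is the outcome regression among the treated and $g_P$ is the inverse propensity score.

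**Example 3 (Expected conditional covariance).** Take $W=Z=X$ and $V=(1,Y,A)^\top$. Then $\mathbb E_P(AY)-\theta(P)=\mathbb E_P\{\operatorname{cov}(A,Y\mid X)\}$.

## 3 Pointwise Inference in Dominated Models

In this section, $\mathcal M$ is any set of laws of $O$ dominated by a $\sigma$-finite measure, and $\theta:\mathcal M\to\mathbb R$ is any parameter.

Intervals $C_n=C_n(O_1,\dots,O_n)$ are closed, have measurable endpoints, and may be empty or unbounded. They *shrink* at $P$ if their length tends to zero in probability under $P$. We say that *pointwise inference is possible* on $\mathcal M$ if some intervals shrink at every $P\in\mathcal M$ and satisfy

$$\liminf_{n\to\infty}P^n\{\theta(P)\in C_n\}>1/2\qquad\text{for every }P\in\mathcal M.$$

A pointwise valid 95% Wald interval with vanishing standard error meets this requirement.

Let $\tau$ be the coarsest topology for which $P\mapsto\int\varphi\,dP^n$ is continuous for every $n$ and every bounded measurable $\varphi$ (Le Cam and Schwartz, 1960). For uniformly bounded densities relative to a probability measure, $\tau$ is the weak $\mathcal L^2$ topology (Lemma 1).

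We call $\theta$ *piecewise continuous* if $\mathcal M$ is a countable union of relatively $\tau$-closed sets on each of which the restriction of $\theta$ is $\tau$-continuous.

**Theorem 1.** *The following statements are equivalent.*

1. *Pointwise inference is possible on $\mathcal M$.*
2. *$\theta$ is piecewise continuous.*
3. *There are intervals such that, almost surely under every $P\in\mathcal M$, their length tends to zero and they contain $\theta(P)$ for all large $n$.*

*Moreover, let $\alpha\in(0,1/2)$. Intervals that shrink at every $P$ and have coverage at least $1-\alpha$ for all $n$ and $P$ exist if and only if $\theta$ is $\tau$-continuous on $\mathcal M$.*

Inverting tests that are only pointwise consistent need not produce a shrinking interval. Nevertheless, Theorem 1 and a theorem of Jayne and Rogers (1982) give a duality between tests and intervals.

**Corollary 1.** *Suppose that each law in $\mathcal M$ has a bounded density relative to a probability measure $Q$, and that these densities form a Borel subset of $\mathcal L^1(Q)$. Pointwise inference is possible if and only if, for every closed $F\subset\mathbb R$, the hypothesis $\theta(P)\in F$ has tests whose error probability tends to zero at every $P\in\mathcal M$.*

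## 4 Exact Conditions on the Nuisance Classes

We return to the parameter (3) and fix a reference law $Q$. In this section, closure, compactness and weak convergence, written $\rightharpoonup$, refer to $\mathcal L^2(Q)$.

**Assumption 1.** Under $Q$, the vectors $W'$ and $Z'$ are conditionally independent given $X$.

The law $Q$ serves only as a dominating measure, such as a uniform law on a product set. The proxies may be dependent under the true law.

Let $\mathcal D_M$ be the set of laws with density $p=dP/dQ\le M$, and let $\mathcal D=\bigcup_M\mathcal D_M$. The *design* of $P\in\mathcal D$ is

$$k_P(W,Z)=\mathbb E_Q(rp\mid W,Z).$$

In Examples 1 and 2 it is proportional to the density of $(W,Z)$ among the treated. In Example 3 it is the covariate density.

Write $\mathcal P(\mathcal H,\mathcal G)$ for the laws in $\mathcal D$ under which (1) has a solution in $\mathcal H$ and (2) has a solution in $\mathcal G$. We study models of the form

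$$\mathcal M=\bigcup_{j\ge1}\mathcal P(\mathcal H_j,\mathcal G_j).$$

**Assumption 2.** Each $\mathcal H_j\subset\mathcal L^2(Q_W)$ and each $\mathcal G_j\subset\mathcal L^2(Q_Z)$ is nonempty, closed, convex and bounded in the supremum norm.

Balls of growing radius give RKHS, Hölder or bounded-function models with unknown norms. The union need not be increasing. It therefore also covers the model in which one of the two solutions is smooth but we do not know which.

Our lower bounds need a law that can be perturbed within the model. We call $P_*\in\mathcal P(\mathcal H,\mathcal G)$, with density $p_*$, *regular* if it has solutions $h_*,g_*$ such that, for some $\kappa>0$,

$$\Sigma:=\mathbb E_Q(p_*VV^\top\mid W,Z)\succeq\kappa\,\mathrm{Id}\quad Q\text{-a.s.}, \tag{5}$$

$$h_*+\kappa(\mathcal H-\mathcal H)\subset\mathcal H,\qquad g_*+\kappa(\mathcal G-\mathcal G)\subset\mathcal G. \tag{6}$$

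For norm balls, (6) says that the solutions are not on the boundary. In Examples 1 and 2, (5) holds if the density of $(W,Z)$, both treatment probabilities given $(W,Z)$, and $\operatorname{var}(Y\mid A=1,W,Z)$ are bounded away from zero.

### 4.1 Unrestricted Designs

We say that $(\mathcal H,\mathcal G)$ *splits* if, for some measurable $\mathcal X_0$, both $I_0\mathcal H$ and $I_1\mathcal G$ are compact. The next theorem is our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If every pair $(\mathcal H_j,\mathcal G_j)$ splits, then pointwise inference is possible on $\mathcal M$.*

*(b) Suppose that one of the pairs, $(\mathcal H,\mathcal G)$, does not split and has a regular law $P_*$. For any $\epsilon>0$, let*

$$\mathcal N=\{P\in\mathcal P(\mathcal H,\mathcal G):|p-p_*|\le\epsilon p_*\}.$$

*If $C_n$ shrinks at every law in $\mathcal N$, then*

$$\liminf_{n\to\infty}P^n\{\theta(P)\in C_n\}=0\qquad\text{for some }P\in\mathcal N.$$

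*Furthermore, consider any tests of $\theta(P)=\theta(P_*)$ whose power tends to one at every alternative in $\mathcal N$. Their rejection probability has limit superior one at some null law in $\mathcal N$.*

*In particular, if every pair has a regular law, pointwise inference is possible on $\mathcal M$ if and only if every pair splits.*

Splitting is a realizability condition. A subset of $\mathcal L^2$ is relatively compact exactly when it lies in the image of a ball under $T^{1/2}$ for some compact positive operator $T$. When $T$ is the integral operator of a bounded kernel, that image is an RKHS ball.

Splitting therefore asks for realizability of $I_0h_P$ and $I_1g_P$ in the form used by Olivas-Martinez and Rotnitzky (2025, Assumption 1), with an arbitrary compact positive operator in place of a continuous kernel. They introduced the indicator $I_0$ to accommodate structural zeros. Theorem 2 shows that it belongs in the exact condition even when there are no such zeros.

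**Remark 1.** Part (b) does not arise from ill-posedness. Suppose that $h\mapsto\mathbb E(rh\mid Z)$ has a bounded inverse under $P_*$. The same is then true throughout $\mathcal N$ for small $\epsilon$, so solutions are unique and satisfy $\mathcal L^2$ source conditions of every order.

Nor does part (b) arise from a lack of consistent estimators. In Example 2, averaging a universally consistent regression estimate (Stone, 1977) over an independent sample is consistent on $\mathcal N$.

**Remark 2.** When a pair splits, the proof of part (a) shows that $\theta$ is continuous on $\mathcal P(\mathcal H,\mathcal G)\cap\mathcal D_M$. By Theorem 1, finite-sample coverage is attainable there. In these models, settling for pointwise coverage removes the need to know $j$ and $M$, but does not weaken the condition on the classes.

### 4.2 Smooth Designs

The condition changes when the design is known to be smooth.

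**Assumption 3.** $\mathcal K$ is a Banach space continuously embedded in $\mathcal L^\infty(Q_{W,Z})$. It is dense in $\mathcal L^2(Q_{W,Z})$, and its unit ball is relatively compact there.

Hölder spaces of any positive order on a cube qualify. Let $\mathcal M_{\mathcal K}=\{P\in\mathcal M:k_P\in\mathcal K\}$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that every pair has a regular law with design in $\mathcal K$. Pointwise inference is possible on $\mathcal M_{\mathcal K}$ if and only if, for every $j$,*

$$h_i\rightharpoonup h\text{ in }\mathcal H_j\ \text{ and }\ g_i\rightharpoonup g\text{ in }\mathcal G_j\quad\Longrightarrow\quad h_i(W)g_i(Z)\rightharpoonup h(W)g(Z). \tag{7}$$

*If (7) fails, any intervals that shrink throughout $\mathcal M_{\mathcal K}$ have coverage with limit inferior zero at some law in $\mathcal M_{\mathcal K}$.*

Without shared covariates, $W$ and $Z$ are independent under $Q$, so (7) always holds. With shared covariates, the two theorems lead to different requirements, as the following case shows.

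**Corollary 2.** *Let the proxies be absent or finite-valued. Under $Q$, let $W',Z',X$ be independent, with $X$ uniform on $[0,1]^d$. For $J_h,J_g\subset\{1,\dots,d\}$, consider the laws in $\mathcal D$ having bounded solutions with bounded weak derivatives $\partial h/\partial x_l$ for $l\in J_h$ and $\partial g/\partial x_l$ for $l\in J_g$. Suppose that one such law satisfies (5) and has a Lipschitz design.*

1. *With an unrestricted design, pointwise inference is possible if and only if $J_h$ or $J_g$ equals $\{1,\dots,d\}$.*
2. *With a Lipschitz design, it is possible if and only if $J_h\cup J_g=\{1,\dots,d\}$.*

In this setting, a smooth design allows each covariate to enter just one of the two nuisance functions smoothly. Neither class then needs to be compact on any region.

### 4.3 Inference without a Rate of Convergence

Say that a model *admits a rate* if there are an estimator and a deterministic positive sequence $a_n\to0$ with $\hat\theta_n-\theta(P)=O_P(a_n)$ at each of its laws. This is a strictly stronger requirement than pointwise inference.

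**Theorem 4.** *Suppose that $X$ is absent, Assumption 1 holds, and $\mathcal H,\mathcal G$ are infinite-dimensional classes satisfying Assumption 2. Suppose that they have a regular law whose design is a uniform limit of finite sums $\sum_l a_l(W)b_l(Z)$ of products of bounded functions. Then $\mathcal P(\mathcal H,\mathcal G)$ admits a rate if and only if both classes are compact.*

A continuous design on a compact product set meets this requirement. Under the assumptions of Theorem 4, the possibilities are as follows.

| Compact classes | Pointwise inference | Deterministic rate |
|---|---|---|
| Neither | impossible | impossible |
| Exactly one | possible | impossible |
| Both | possible | possible |

The middle row shows that no argument based on a common rate for the remainder of a debiased estimator can establish Theorem 2(a).

## 5 A Kernel Adversarial Confidence Interval

The intervals of Theorem 1 are abstract. We now give an explicit version for bounded kernels. It needs no density assumption and covers general linear functionals.

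Let $m(O;g)$ and $\tilde m(O;h)$ be linear in their second arguments, with $|m(o;g)|\le\|g\|_\infty$ and $|\tilde m(o;h)|\le\|h\|_\infty$. Suppose that there are square-integrable $h_P,g_P$ such that

$$\mathbb E_P\,m(O;g)=\mathbb E_P(rh_Pg),\qquad \mathbb E_P\,\tilde m(O;h)=\mathbb E_P(rhg_P) \tag{8}$$

for all square-integrable $g$ and $h$. Set $\theta(P)=\mathbb E_P(rh_Pg_P)$. After rescaling, this includes the policy shift and shadow variable parameters of Olivas-Martinez and Rotnitzky (2025), when outcomes and weights are bounded.

A *candidate* consists of a set $\mathcal X_0$, a radius $B$, and separable RKHSs $\mathbb H$ and $\mathbb G$ of functions of $W$ and $Z$. Their kernels are measurable and bounded by one, and each space is dense in $\mathcal L^2$ of every probability law. Gaussian and Matérn kernels qualify. Define the adversarial losses

$$L_n(h)=\sup_{\|g\|_{\mathbb G}\le1}\mathbb E_n\{m(O;I_0g)-I_0rhg\},$$

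$$\tilde L_n(g)=\sup_{\|h\|_{\mathbb H}\le1}\mathbb E_n\{\tilde m(O;I_1h)-I_1rhg\},$$

where $\mathbb E_n$ is the empirical mean. Let $L,\tilde L$ be their population versions, and put

$$\mathcal F(\delta)=\big\{(h,g):\|h\|_{\mathbb H},\|g\|_{\mathbb G}\le B,\ \ L_n(h),\tilde L_n(g)\le(1+B)\delta\big\}.$$

A candidate is *correct* at $P$ if $L(h^\dagger)=\tilde L(g^\dagger)=0$ for some $h^\dagger,g^\dagger$ of norm at most $B$. By density, this means that $h^\dagger$ solves the first equation on $\mathcal X_0$ and $g^\dagger$ solves the second on its complement.

Fix a countable list of candidates and a level $\alpha\in(0,1)$.

1. Select the first of the first $n$ candidates for which $\mathcal F(n^{-1/2}\log n)$ is nonempty. If there is none, select the first candidate.
2. With $\delta_n=\{1+\sqrt{2\log(6/\alpha)}\}/\sqrt n$, report

$$C_n=\big\{\mathbb E_n[\tilde m(O;I_0h)+m(O;I_1g)]:(h,g)\in\mathcal F(\delta_n)\big\}+[-2B\delta_n,2B\delta_n].$$

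Each endpoint is the value of a convex program.

**Theorem 5.** *Suppose that (8) holds and that some candidate on the list is correct at $P$. Then*

$$\liminf_{n\to\infty}P^n\{\theta(P)\in C_n\}\ge1-\alpha.$$

*The length of $C_n$ is $O_P(n^{-1/2}+\omega_n)$, where, for the first correct candidate,*

$$\omega_n=\inf_{g\in\mathbb G}\Big\{\frac{\|g\|_{\mathbb G}}{\sqrt n}+\|I_0(g-g_P)\|_{\mathcal L^2(P)}\Big\}+\inf_{h\in\mathbb H}\Big\{\frac{\|h\|_{\mathbb H}}{\sqrt n}+\|I_1(h-h_P)\|_{\mathcal L^2(P)}\Big\}\longrightarrow0.$$

*In particular, the length is $O_P(n^{-1/2})$ when that candidate's spaces contain $h_P$ and $g_P$.*

For instance, fix two kernels and list all integer radii with $I_0\equiv1$ and with $I_0\equiv0$. The interval is valid and shrinks if either solution lies in its RKHS. We need to know neither which one does nor its norm. If both do, the length is of order $n^{-1/2}$.

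## 6 Contrasting Our Conditions with Earlier Results

### 6.1 Topological Criteria

Le Cam and Schwartz (1960) characterized the existence of consistent estimators. Dembo and Peres (1994) related consistent testing to countable unions of closed sets, and Boeken et al. (2026) developed such criteria for finite-precision measurements. Pfanzagl (1998) showed how discontinuity obstructs confidence sets with uniform coverage.

Our construction selects the first closed set that is compatible with the data, an idea used for testing by Cover (1973) and by Dembo and Peres. To our knowledge, the characterization of pointwise confidence intervals in Theorem 1 is new.

### 6.2 Impossibility Results

Ritov and Bickel (1990) and Robins and Ritov (1997) showed that finite information bounds can coexist with very slow convergence. Their results concern rates or uniform guarantees. Those of Smucler et al. (2025) and Graham and Rotnitzky (2026) concern uniform or locally uniform guarantees.

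The closest precedent for our lower bounds is Sutherland (2026), on pointwise testing of conditional independence. One proof there combines Baire category with weak continuity of finite-sample rejection probabilities, in a family defined by conditional covariances. We use the same two tools, and we do not claim the unrestricted case of Example 3 as new. Our results locate the boundary between possibility and impossibility for general convex classes.

Perturbing two nuisance functions together is also the basis of the minimax bounds of Robins et al. (2009). Two arbitrary classes need not contain correlated perturbations, so the proof of Theorem 2 uses the design to correlate them. Condition (7) is of the kind studied in compensated compactness (Murat, 1978).

### 6.3 Adversarial Estimators

Bennett et al. (2023) and Olivas-Martinez and Rotnitzky (2025) obtain normal limits under closeness and source conditions. Tan and Syrgkanis (2026) select the regularization from the data under source conditions. These results give stronger conclusions than Theorem 5 under stronger assumptions.

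Our losses are maximal moment losses (Muandet et al., 2020). Optimizing a functional over a fixed class subject to such losses appears in off-policy evaluation (Feng et al., 2020; see also Jiang and Huang, 2020). Kallus et al. (2021) obtained error bounds for proximal functionals under realizability alone. Theorem 5 adds the covariate split and the selection step, and establishes shrinkage when the remaining parts of the solutions are merely square-integrable.

## 7 Discussion

For the nondegenerate convex models of Section 4 with an unrestricted design, a split form of realizability is exactly what pointwise inference requires. Several questions remain.

First, our necessity proofs use (5). This condition fails when the right-hand side of one equation is determined by the design, as with shadow variables. Theorem 5 gives sufficiency for such parameters, but we have not proved necessity.

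Second, nonconvex classes are covered by Theorem 1, but we have no comparably explicit necessary condition for them.

Finally, our criteria concern the existence of shrinking intervals. The interval of Section 5 is conservative, and we make no claim that its length is optimal.

## Appendix A. Proofs of the Statements in the Main Text

We use the following case of McDiarmid's inequality. If a function $D_n$ of the sample has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one observation changes, then

$$P^n\{D_n\ge(1+x)/\sqrt n\}\le e^{-x^2/2},\qquad x>0. \tag{9}$$

**Proof of Theorem 1.** Statement 3 clearly implies statement 1.

*Statement 1 implies statement 2.* The sets

$$A_j=\{P\in\mathcal M:P^n\{\theta(P)\in C_n\}\ge1/2\text{ for all }n\ge j\}$$

cover $\mathcal M$. We show that $\theta$ is continuous on the closure $\bar A_j$ in $\mathcal M$.

Fix $P\in\bar A_j$ and $\gamma>0$. By coverage and shrinkage, there is $n\ge j$ for which the event

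$$E=\{C_n\subset[\theta(P)-\gamma,\theta(P)+\gamma]\}$$

has $P^n(E)>1/2$. Thus $U_P=\{R:R^n(E)>1/2\}$ is an open neighborhood of $P$. For $R\in U_P\cap A_j$, the events $E$ and $\{\theta(R)\in C_n\}$ intersect. Hence $|\theta(R)-\theta(P)|\le\gamma$.

Now let $P'\in U_P\cap\bar A_j$, and construct $U_{P'}$ in the same way. The open set $U_P\cap U_{P'}$ contains $P'$, so it meets $A_j$. It follows that $|\theta(P')-\theta(P)|\le2\gamma$.

*Statement 2 implies statement 3.* Let $F_j$ be the closed pieces. Continuity on each of finitely many closed sets implies continuity on their union, so we may take the $F_j$ increasing.

We first reduce $\tau$ to countably many statistics. The model is separable in total variation, and $\tau$-open sets are open in total variation. By the Lindelöf property, each $\tau$-open set is a countable union of basic $\tau$-open sets. Apply this to the complements of the closed sets

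$$F_j,\qquad F_j\cap\{\theta\le a\},\qquad F_j\cap\{\theta\ge a\},\qquad j\ge1,\ a\in\mathbb Q.$$

We obtain statistics $\varphi_i$ with values in $[0,1]$, each depending on $l_i$ observations, such that all these sets are closed in the topology generated by the maps $\mu_i(P)=\int\varphi_i\,dP^{l_i}$.

On $[0,1]^{\mathbb N}$ define

$$\varrho(a,b)=\sum_i2^{-i}l_i^{-1}|a_i-b_i|,$$

and give $\mathcal M$ the pseudometric $\varrho(\mu(P),\mu(R))$. In this pseudometric, $F_j$ is closed and $\theta|_{F_j}$ is continuous.

Let $\hat\mu_i$ be the average of $\varphi_i$ over $\lfloor n/l_i\rfloor$ disjoint blocks, or zero if $n<l_i$. Then $\mathbb E|\hat\mu_i-\mu_i(P)|\le\sqrt{l_i/n}$, and one observation changes $\hat\mu_i$ by at most $2l_i/n$. Therefore (9) applies to $\varrho(\hat\mu,\mu(P))$.

Put

$$\mathcal B_n=\{R\in\mathcal M:\varrho(\hat\mu,\mu(R))<n^{-1/4}\}.$$

Let $\hat\jmath$ be the least index with $F_{\hat\jmath}\cap\mathcal B_n\neq\emptyset$. Let $C_n$ be the smallest closed interval containing $\theta(F_{\hat\jmath}\cap\mathcal B_n)$, with $C_n=\mathbb R$ if $\mathcal B_n$ is empty. The event that $\mathcal B_n$ meets a fixed set of laws is an open condition on $\hat\mu$, so the endpoints are measurable.

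By (9) and the Borel–Cantelli lemma, almost surely $P\in\mathcal B_n$ for all large $n$. Let $j$ be the least index with $P\in F_j$. The earlier pieces are at positive distance from $P$, so eventually $\hat\jmath=j$. Then $\theta(P)\in C_n$, and continuity on $F_j$ shows that the length tends to zero.

*The final assertion.* Coverage at least $1-\alpha$ for all $n$ gives $A_1=\mathcal M$, so $\theta$ is continuous. Conversely, use the construction above with $F_1=\mathcal M$ and radius $\{1+\sqrt{2\log(1/\alpha)}\}/\sqrt n$. ∎

**Proof of Corollary 1.** Given the intervals in statement 3 of Theorem 1, reject when $C_n\cap F=\emptyset$. This test is consistent.

For the converse, we use the Jayne–Rogers theorem. It states that if a real function on an analytic separable metric space pulls every $F_\sigma$ set back to an $F_\sigma$ set, then the space is a countable union of closed sets on each of which the function is continuous.

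By Lemma 1, $(\mathcal M\cap\mathcal D_M,\tau)$ is separable and metrizable. It is analytic because it is a continuous image of a Borel subset of $\mathcal L^1(Q)$. If $\varphi_n$ are consistent tests for a closed set $F$, then

$$\theta^{-1}(F)=\bigcup_N\bigcap_{n\ge N}\{P:\mathbb E_P\varphi_n\le1/2\}$$

is $F_\sigma$. Taking countable unions verifies the hypothesis of the theorem. Thus $\theta$ is piecewise continuous on each of the closed sets $\mathcal M\cap\mathcal D_M$, and hence on $\mathcal M$. ∎

**Proof of Theorem 2.** *(a)* Fix $j$, a split for $(\mathcal H_j,\mathcal G_j)$, and an integer $M$. Let $F_{j,M}$ contain the laws in $\mathcal M\cap\mathcal D_M$ for which some $h\in\mathcal H_j$ solves (1) on $\{I_0=1\}$ and some $g\in\mathcal G_j$ solves (2) on $\{I_1=1\}$. These sets cover $\mathcal M$. By Lemma 1, we may check closedness and continuity along sequences.

Suppose that $P_i\in F_{j,M}$, with associated functions $h_i,g_i$, converges to $P\in\mathcal M$. Along a subsequence, $I_0h_i\to I_0h$ and $I_1g_i\to I_1g$ in norm, for some $h\in\mathcal H_j$ and $g\in\mathcal G_j$. Since $p_i\rightharpoonup p$ and $p_i\le M$, for every bounded $\psi$,

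$$0=\mathbb E_Q\{p_iI_0(s-rh_i)\psi(Z)\}\longrightarrow\mathbb E_P\{I_0(s-rh)\psi(Z)\}.$$

The same argument applies to (2), so $P\in F_{j,M}$. By (4),

$$\theta(P_i)=\mathbb E_Q\{p_i(I_0\tilde sh_i+I_1sg_i)\}\longrightarrow\mathbb E_P(I_0\tilde sh+I_1sg)=\theta(P).$$

Every subsequence has such a further subsequence, so $\theta$ is continuous on the closed set $F_{j,M}$. Theorem 1 applies.

*(b)* Lemma 2 provides $u_i\in\mathcal H-\mathcal H$ and $v_i\in\mathcal G-\mathcal G$. With $t_i=u_iv_i$ and $\mathcal K=\mathcal L^\infty(Q_{W,Z})$, they satisfy the hypotheses of Lemma 5, with $\chi_2=0$ and $\mathbb E_Q\chi_3>0$. The two parts of that lemma give the two claims. ∎

**Proof of Theorem 3.** Suppose that (7) holds. Let $F_{j,M}$ contain the laws in $\mathcal M_{\mathcal K}\cap\mathcal D_M\cap\mathcal P(\mathcal H_j,\mathcal G_j)$ whose design lies in the $\mathcal L^2$ closure of the radius-$M$ ball of $\mathcal K$.

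If $P_i\in F_{j,M}$ converges to $P\in\mathcal M_{\mathcal K}$, then $k_{P_i}\rightharpoonup k_P$. Compactness makes this convergence strong. Along a subsequence, the solutions converge weakly to some $h\in\mathcal H_j$ and $g\in\mathcal G_j$.

For bounded $\psi$, we may pass to the limit in

$$\mathbb E_Q\{p_is\,\psi(Z)\}=\mathbb E_Q\{k_{P_i}h_i\,\psi(Z)\},$$

and likewise in (2). Thus $h,g$ are solutions under $P$, and $P\in F_{j,M}$. By (7),

$$\theta(P_i)=\mathbb E_Q(k_{P_i}h_ig_i)\longrightarrow\mathbb E_Q(k_Phg)=\theta(P).$$

Theorem 1 gives sufficiency.

If (7) fails, pass to a subsequence along which $u_i=h_i-h$ and $v_i=g_i-g$ satisfy $u_iv_i\rightharpoonup\chi_2\ne0$. Since $\mathcal K$ is dense, $t\mapsto\mathbb E_Q(t\chi_2)$ is a nonzero continuous functional on $\mathcal K$. Therefore, in the notation of Lemma 3, $\mathbb E_Q(k_\xi\chi_2)\ne0$ for a dense set of $\xi$. Apply Lemma 5(a) with $t_i=0$. ∎

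**Proof of Corollary 2.** Let the $j$th classes bound the functions and the specified derivatives by $j$. Discarding finitely many indices makes the given law regular for every pair.

For part 1, a class with all derivatives bounded is compact by the Arzelà–Ascoli theorem. If $l\notin J_h$, the sequence $\cos(2\pi ix_l)$ shows that $I_0\mathcal H_j$ is not compact whenever $\mathcal X_0$ has positive measure. The same holds for $\mathcal G_j$. Theorem 2 gives the claim.

For part 2, suppose first that $l\notin J_h\cup J_g$. Then $h_i=g_i=\cos(2\pi ix_l)$ violates (7).

Suppose instead that the two sets cover all coordinates. Let $u_i=h_i-h$ and $v_i=g_i-g$ be weakly null. Fix the proxy values and a cube of side $\gamma$. On this cube, average $u_i$ over the coordinates in $J_h$, and average $v_i$ over the remaining coordinates, which belong to $J_g$. Each function changes by $O(\gamma)$, uniformly in $i$.

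The averaged functions depend on disjoint sets of coordinates. The mean of their product over the cube is therefore the product of their means, which tends to zero. Hence any weak limit of $u_iv_i$ has mean $O(\gamma)$ on every cube of side $\gamma$. By Lebesgue's differentiation theorem it vanishes, so (7) holds. ∎

**Proof of Theorem 4.** Suppose that both classes are compact. The argument for Theorem 2(a) passes both equations to the limit. Thus $F_M=\mathcal P(\mathcal H,\mathcal G)\cap\mathcal D_M$ is closed in the compact set $\mathcal D_M$, and $\theta$ is continuous on it.

Apply the construction of Theorem 1 to these pieces. By compactness, $\theta|_{F_M}$ has a modulus of continuity $w_M$ for the pseudometric, with $w_M(0+)=0$. At a law whose first piece is $F_M$, the interval eventually covers and has length at most $w_M(2n^{-1/4})$. Its midpoint therefore attains the rate

$$a_n=n^{-1}+\sum_M2^{-M}\min\{1,w_M(2n^{-1/4})\}\longrightarrow0.$$

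Conversely, suppose by symmetry that $\mathcal G$ is not compact, and that $\hat\theta_n$ attains a rate $a_n$. As in the proof of Lemma 2, there are $v_i\in\mathcal G-\mathcal G$ with $v_i\rightharpoonup0$, $v_i^2\rightharpoonup\sigma$ and $\mathbb E_Q\sigma>0$.

Use Lemma 3 with $\mathcal K$ the uniform closure of the finite sums of products. The intervals $C_n=[\hat\theta_n-\sqrt{a_n},\hat\theta_n+\sqrt{a_n}]$ have coverage tending to one. By Lemma 4 and Baire's theorem, for some $N$ the set

$$\{\xi\in\Xi:(P_\xi,\vartheta(\xi))\in\mathcal C(2/3,N)\}$$

has nonempty interior. Choose $\xi$ in that interior with $k_\xi$ a finite sum $\sum_la_l(W)b_l(Z)$.

Since $\mathcal H$ is infinite-dimensional, some nonzero $\phi\in\mathcal H-\mathcal H$ is orthogonal to every $a_l$. By Assumption 1, $\mathbb E_Q(k_\xi\phi\mid Z)=0$. For small $\lambda>0$, both sequences

$$\xi_i=\xi+\lambda(\phi v_i,\,0,\,v_i,\,0),\qquad \xi_i'=\xi+\lambda(\phi v_i,\,\phi,\,v_i,\,-k_\xi\phi)$$

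remain in that interior. Direct expansion shows that $\Delta_{\xi_i}$ and $\Delta_{\xi'_i}$ have the same weak limit,

$$\Delta_\xi+(0,0,\lambda^2\phi\sigma)^\top.$$

Hence the two sequences of laws have a common limit $\bar P$, and their normalizing constants have a common limit $\bar c>0$.

The parameter values converge to limits $y$ and $y'$ satisfying

$$\bar c\,(y'-y)=\lim_i\lambda\,\mathbb E_Q\{(k_\xi+\lambda\phi v_i)\,\phi\,(g_\xi+\lambda v_i)\}=\lambda^3\,\mathbb E_Q(\phi^2)\,\mathbb E_Q\sigma>0.$$

By Lemma 4, both $(\bar P,y)$ and $(\bar P,y')$ belong to $\mathcal C(2/3,N)$. For every $n\ge N$, the interval $C_n$ therefore comes within $|y-y'|/3$ of both values with positive probability. This is impossible once $2\sqrt{a_n}<|y-y'|/3$. ∎

**Proof of Theorem 5.** Fix a candidate. For $\iota\in\{0,1\}$, the maps

$$g\mapsto m(O;I_\iota g),\qquad h\mapsto\tilde m(O;I_\iota h),\qquad (h,g)\mapsto I_\iota r\,h(W)g(Z)$$

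are represented by random elements of norm at most one in $\mathbb G$, $\mathbb H$ and $\mathbb H\otimes\mathbb G$. Let $e_n$ be the largest of the six distances between their empirical and population means. Inequality (9) applies to each distance. Therefore $e_n=O_P(n^{-1/2})$ and $P^n(e_n>\delta_n)\le\alpha$. On the radius-$B$ balls,

$$|L_n-L|\le(1+B)e_n,\qquad|\tilde L_n-\tilde L|\le(1+B)e_n. \tag{10}$$

The losses $L,\tilde L$ are convex and continuous, so they attain their minima on these balls. For an incorrect candidate, one of the minima is positive. By (10), an incorrect candidate fails the selection step with probability tending to one, and a correct candidate passes it with probability tending to one. We may therefore work with the first correct candidate.

The calculation that gave (4), now using (8), yields

$$\theta(P)=\mathbb E_P\{\tilde m(O;I_0h^\dagger)+m(O;I_1g^\dagger)\}.$$

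When $e_n\le\delta_n$, the pair $(h^\dagger,g^\dagger)$ belongs to $\mathcal F(\delta_n)$, and the empirical version of this expression is within $2B\delta_n$ of $\theta(P)$. This proves coverage.

For any $(h,g)\in\mathcal F(\delta_n)$, inequality (10) gives $L(h)\le(1+B)(\delta_n+e_n)$. For every $g'\in\mathbb G$,

$$\begin{aligned}
\big|\mathbb E_P\,\tilde m(O;I_0(h-h^\dagger))\big|&=\big|\mathbb E_P\{I_0r(h-h^\dagger)g_P\}\big|\\
&\le\|g'\|_{\mathbb G}\,L(h)+2B\,\|I_0(g_P-g')\|_{\mathcal L^2(P)}.
\end{aligned}$$

A symmetric bound holds for $g$. Replacing population means by empirical means adds at most $2Be_n$. Taking infima gives the stated length, and density of the two spaces gives $\omega_n\to0$. ∎

## Appendix B. Supporting Lemmas

**Lemma 1.** *The set $\mathcal D_M$ is $\tau$-closed. On it, $\tau$ coincides with the weak $\mathcal L^2(Q)$ topology, which is compact and metrizable.*

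*Proof.* The set is defined by the closed conditions $P(E)\le MQ(E)$. Its densities form a closed, bounded, convex subset of a separable Hilbert space, so it is weakly compact and metrizable.

The map $p\mapsto\int\varphi\,dP^n$ is weakly continuous when $\varphi$ is a finite sum of products of bounded functions of single observations. Such sums are dense in $\mathcal L^1(Q^n)$, and

$$\Big|\int\varphi\,dP^n-\int\varphi'\,dP^n\Big|\le M^n\|\varphi-\varphi'\|_{\mathcal L^1(Q^n)}.$$

Hence the map is weakly continuous for every bounded $\varphi$. Conversely, bounded functions of one observation generate the weak topology on $\mathcal D_M$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, suppose that $(\mathcal H,\mathcal G)$ does not split. There are $u_i\in\mathcal H-\mathcal H$ and $v_i\in\mathcal G-\mathcal G$ such that*

$$u_i,\ v_i,\ u_iv_i,\ u_i^2v_i,\ u_iv_i^2\rightharpoonup0,\qquad u_i^2v_i^2\rightharpoonup\chi_3,\qquad\mathbb E_Q\chi_3>0.$$

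*Proof.* Consider the covariate sets $D$ for which $1_D\mathcal H$ is compact. This family is closed under measurable subsets and finite unions. It is closed under countable unions because $\mathcal H$ is uniformly bounded. It therefore has a member $D_{\mathcal H}$ of largest measure, which contains every other member up to a null set. Define $D_{\mathcal G}$ likewise. Since there is no split, $S=(D_{\mathcal H}\cup D_{\mathcal G})^c$ has positive measure.

The set $1_S\mathcal H$ is not compact, while $\mathcal H$ is weakly compact. We can thus choose $h_i\rightharpoonup h$ in $\mathcal H$ such that $u_i=h_i-h$ satisfies

$$u_i^2\rightharpoonup\sigma_{\mathcal H}(W)\ge0,\qquad\mathbb E_Q(1_S\sigma_{\mathcal H})>0.$$

The set $S'=S\cap\{\mathbb E_Q(\sigma_{\mathcal H}\mid X)>0\}$ has positive measure, so $1_{S'}\mathcal G$ is not compact. This gives $v_j\in\mathcal G-\mathcal G$ with

$$v_j\rightharpoonup0,\qquad v_j^2\rightharpoonup\sigma_{\mathcal G}(Z)\ge0,\qquad\mathbb E_Q(1_{S'}\sigma_{\mathcal G})>0.$$

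By Assumption 1,

$$\mathbb E_Q(\sigma_{\mathcal H}\sigma_{\mathcal G})=\mathbb E_Q\{\mathbb E_Q(\sigma_{\mathcal H}\mid X)\,\mathbb E_Q(\sigma_{\mathcal G}\mid X)\}>0.$$

Let $j\to\infty$ and then $i\to\infty$. The iterated weak limits of $u_iv_j$, $u_i^2v_j$ and $u_iv_j^2$ are zero. That of $u_i^2v_j^2$ is $\chi_3=\sigma_{\mathcal H}\sigma_{\mathcal G}$. The weak topology is metrizable on bounded sets, so a diagonal choice $j=j(i)\to\infty$ realizes all these limits. ∎

The next lemma constructs laws in which the design and both solutions vary freely. Let $P_*$ be regular for $(\mathcal H,\mathcal G)$. Let $\mathcal K$ be any Banach space that is continuously embedded in $\mathcal L^\infty(Q_{W,Z})$ and contains the design $k_*$ of $P_*$.

The set $\mathcal H-\mathcal H$ is convex, symmetric and weakly compact. It is therefore the unit ball of a Banach space $\mathbb B_{\mathcal H}$, which is continuously embedded in $\mathcal L^\infty$. Define $\mathbb B_{\mathcal G}$ likewise, and let

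$$\mathbb F=\{f\in\mathcal L^\infty(Q_{W,Z}):\mathbb E_Q(f\mid Z)=0\}.$$

For $\xi=(t,u,v,f)\in\mathcal K\times\mathbb B_{\mathcal H}\times\mathbb B_{\mathcal G}\times\mathbb F$, put

$$k_\xi=k_*+t,\qquad h_\xi=h_*+u,\qquad g_\xi=g_*+v,$$

$$\Delta_\xi=(t,\ k_\xi h_\xi-k_*h_*+f,\ k_\xi g_\xi-k_*g_*)^\top,$$

$$q_\xi=p_*(1+V^\top\Sigma^{-1}\Delta_\xi),\qquad c_\xi=\mathbb E_Qq_\xi.$$

**Lemma 3.** *For every $\epsilon>0$, there is an open ball $\Xi$ around zero on which $q_\xi/c_\xi$ is the density of a law $P_\xi\in\mathcal N$ with design in $\mathcal K$, and*

$$\vartheta(\xi):=\theta(P_\xi)=\mathbb E_Q(k_\xi h_\xi g_\xi)/c_\xi.$$

*The maps $\xi\mapsto P_\xi$, $c_\xi$ and $\vartheta(\xi)$ are continuous. If $\xi_i\in\Xi$ and $\Delta_{\xi_i}\rightharpoonup\Delta$, then $c_{\xi_i}$ and $P_{\xi_i}$ converge to the constant and the law obtained by using $\Delta$ in the formulas above.*

*Proof.* Near zero, $\|\Delta_\xi\|_\infty=O(\|\xi\|)$. By (5), on a small enough ball we have $c_\xi\ge1/2$, $q_\xi\ge0$ and $|q_\xi/c_\xi-p_*|\le\epsilon p_*$. By the definition of $\Sigma$,

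$$\mathbb E_Q(q_\xi V\mid W,Z)=\mathbb E_Q(p_*V\mid W,Z)+\Delta_\xi.$$

The first coordinate shows that the design of $P_\xi$ is $k_\xi/c_\xi$. The other two give

$$\mathbb E_Q\{q_\xi(s-rh_\xi)\mid W,Z\}=\mathbb E_Q\{p_*(s-rh_*)\mid W,Z\}+f,$$

$$\mathbb E_Q\{q_\xi(\tilde s-rg_\xi)\mid W,Z\}=\mathbb E_Q\{p_*(\tilde s-rg_*)\mid W,Z\}.$$

Conditioning on $Z$ and on $W$, respectively, shows that $h_\xi$ and $g_\xi$ solve (1) and (2). They lie in $\mathcal H$ and $\mathcal G$ by (6). The formula for $\vartheta$ follows from (3). The continuity and convergence statements follow from the formulas and Lemma 1. ∎

Given intervals $C_n$, let $\mathcal C(\pi,N)$ be the set of pairs $(P,y)$ such that

$$P^n\{\operatorname{dist}(y,C_n)\le\gamma\}\ge\pi\qquad\text{for all }n\ge N\text{ and all }\gamma>0.$$

**Lemma 4.** *If $(P_i,y_i)\in\mathcal C(\pi,N)$, $P_i\to P$ in $\tau$, and $y_i\to y$, then $(P,y)\in\mathcal C(\pi,N)$.*

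*Proof.* Fix $n\ge N$ and $\gamma>0$. For large $i$, the event $\{\operatorname{dist}(y,C_n)\le\gamma\}$ contains $\{\operatorname{dist}(y_i,C_n)\le\gamma/2\}$. It therefore has $P_i^n$-probability at least $\pi$. Let $i\to\infty$. ∎

**Lemma 5.** *In the setting of Lemma 3, let $\zeta_i=(t_i,u_i,v_i,0)$ be a bounded sequence with*

$$t_i,\ u_i,\ v_i,\ t_iu_i,\ t_iv_i\rightharpoonup0,\qquad u_iv_i\rightharpoonup\chi_2,\qquad t_iu_iv_i\rightharpoonup\chi_3.$$

*(a) Suppose that $\mathbb E_Q\chi_3\ne0$, or that $\mathbb E_Q(k_\xi\chi_2)\ne0$ for a dense set of $\xi$. Any intervals that shrink at every $P_\xi$ have coverage with limit inferior zero at some $P_\xi$.*

*(b) Suppose that $\chi_2=0$ and $\mathbb E_Q\chi_3>0$. If tests $\varphi_n$ satisfy $\mathbb E_{P_\xi}\varphi_n\to1$ whenever $\vartheta(\xi)\ne\vartheta(0)$, then $\limsup_n\mathbb E_{P_\xi}\varphi_n=1$ for some $\xi$ with $\vartheta(\xi)=\vartheta(0)$.*

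*Proof.* Fix $\xi\in\Xi$. For any sufficiently small numbers $\lambda_i$, the hypotheses give $\Delta_{\xi+\lambda_i\zeta_i}\rightharpoonup\Delta_\xi$. By Lemma 3,

$$P_{\xi+\lambda_i\zeta_i}\longrightarrow P_\xi\quad\text{in }\tau. \tag{11}$$

For fixed small $\lambda$, expanding $(k_\xi+\lambda t_i)(h_\xi+\lambda u_i)(g_\xi+\lambda v_i)$ gives

$$\vartheta(\xi+\lambda\zeta_i)\longrightarrow y_\xi(\lambda):=\vartheta(\xi)+\frac{\lambda^2\,\mathbb E_Q(k_\xi\chi_2)+\lambda^3\,\mathbb E_Q\chi_3}{c_\xi}. \tag{12}$$

*(a)* Suppose that the coverage has positive limit inferior at every $P_\xi$. Then the sets

$$\Xi_N=\{\xi\in\Xi:(P_\xi,\vartheta(\xi))\in\mathcal C(1/N,N)\}$$

cover $\Xi$. They are relatively closed by Lemma 4, so one of them has nonempty interior by Baire's theorem.

Choose $\xi$ in that interior such that the polynomial $y_\xi$ is not constant. By (11), (12) and Lemma 4,

$$(P_\xi,y_\xi(\lambda))\in\mathcal C(1/N,N)\qquad\text{for all small }\lambda.$$

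Select $N+1$ distinct values of this form, and let $\gamma$ be one third of the smallest distance between them. For $n\ge N$, the expected number of these values within distance $\gamma$ of $C_n$ is at least $(N+1)/N$ under $P_\xi$.

However, this number is at most one whenever $C_n$ has length less than $\gamma$. That event has probability tending to one, which is a contradiction.

*(b)* The null set $\Xi^0=\{\xi\in\Xi:\vartheta(\xi)=\vartheta(0)\}$ is a nonempty closed subset of an open ball, and hence a Baire space. If the claim fails, $\Xi^0$ is covered by the relatively closed sets on which

$$\mathbb E_{P_\xi}\varphi_n\le1-1/N\qquad\text{for all }n\ge N. \tag{13}$$

Thus there are $N$ and an open ball $U\subset\Xi$, centered at some $\xi^0\in\Xi^0$, such that (13) holds throughout $U\cap\Xi^0$.

Choose $\delta>0$ so that $\xi+\lambda\zeta_i\in U$ for all $\xi$ near $\xi^0$, all $|\lambda|\le\delta$ and all $i$. By (12), $\vartheta$ is not constant on any neighborhood of $\xi^0$. By continuity, we can choose such a $\xi$ with

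$$0<|\vartheta(\xi)-\vartheta(0)|<\delta^3\,\mathbb E_Q\chi_3/c_\xi.$$

For large $i$, (12) gives

$$\vartheta(\xi-\delta\zeta_i)<\vartheta(0)<\vartheta(\xi+\delta\zeta_i).$$

The intermediate value theorem provides $|\lambda_i|\le\delta$ with $\xi+\lambda_i\zeta_i\in U\cap\Xi^0$. These null laws satisfy (13). By (11), so does the alternative $P_\xi$. This contradicts $\mathbb E_{P_\xi}\varphi_n\to1$. ∎
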